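\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\enq}{\texttt{enqueue}}
\newcommand{\ish}{\texttt{isHead}}
\newcommand{\deq}{\texttt{dequeue}}
\newcommand{\true}{\texttt{true}}
\newcommand{\false}{\texttt{false}}
\newcommand{\OK}{\texttt{OK}}
\newcommand{\var}[1]{\mathit{#1}}

\title{Queue-Based Mutual Exclusion as a Sequence of Races:\\
A Short Proof of Golab's MutexQueue Theorems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Golab factored two queue locks into a generic mutual exclusion algorithm and a shared object called MutexQueue. He proved that the algorithm is a first-come first-served lock with constant remote memory reference (RMR) overhead, and that the object has linearizable constant-step implementations from registers and either fetch-and-increment or fetch-and-store. We give a short proof of these results, for the same code and in the same asynchronous model with atomic base objects. The responses of a MutexQueue are determined by a sequence of two-process races, and each implementation holds each race in one memory cell. It then suffices to check that races and resets alternate on every cell. No invariant relating the memory to the abstract queue is needed.
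\end{abstract}

\section{Introduction}

In the mutual exclusion problem \cite{dijkstra}, each of $N$ asynchronous processes repeatedly leaves a \emph{non-critical section} (NCS) to make a \emph{passage}, which consists of an entry protocol, a \emph{critical section} (CS), and an exit protocol. No two processes may be in the CS together. A queue lock lines up the contenders and has each one hand the CS to the next. Two things make such a lock hard to verify: a process may leave just as its successor arrives, and the memory used for one handover is recycled for later ones.

\subsection{Time Complexity of Mutual Exclusion Algorithms}

Since waiting can take arbitrarily many steps, the cost of a passage is measured in \emph{remote memory references} (RMRs). In the distributed shared memory (DSM) model, each variable is local to at most one process, and accesses by the others are remote. In the cache-coherent (CC) model, a read is local if the same process has read the variable before and nobody has modified it since. We charge every other access as remote.

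\subsection{Contributions of This Paper}

Golab \cite{golab} defined the MutexQueue type, a lock GQME that uses it, and two implementations of it, MQFI and MQFS. All four are specified below. We reprove his main result, which combines Corollaries~5.5--5.6 and Theorems~5.7--5.9, 6.3 and 7.3 of \cite{golab}.

\begin{theorem}[Golab]\label{main}
The following hold for every $N\ge1$ in the model of Section~\ref{model}.
\begin{enumerate}
\item[(a)] With an atomic MutexQueue, GQME satisfies mutual exclusion, first-come first-served, bounded exit and, if no process stops outside the NCS, lockout freedom. A passage applies three MutexQueue operations and incurs $O(1)$ other RMRs in both the CC and DSM models.
\item[(b)] MQFI and MQFS are linearizable implementations of MutexQueue, for arbitrary patterns of calls, and each call takes $O(1)$ steps.
\item[(c)] With either implementation, GQME has the correctness properties in (a) and incurs $O(1)$ RMRs per passage in both models.
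\end{enumerate}
\end{theorem}

The original proof describes the contents of memory after every step. It maintains these descriptions through four inductions on histories, with 24 cases in all, not counting subcases. We look instead at the order of the accesses to one cell.

Number the passages in queue order. The arrival of passage $k$ races against the departure of passage $k-1$, and the winner determines both responses. In both implementations, the cell that hosts this race is later reset by the process that made passage $k$, once that process has begun its own departure. By then the race is over. What remains is to see that the next race in the cell starts after the reset. For MQFI, this holds because the queue has at most $N$ members. For MQFS, it holds because each swap on the tail pointer is a transposition of $N+1$ indices, so an index stays with one process until that process resets the cell and swaps the index back.

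\section{Related Work}

MQFI derives from T.~Anderson's array lock \cite{anderson}, as adapted to the DSM model by J.~Anderson and Kim \cite{ak}. MQFS derives from Craig's lock \cite{craig}, in a version that Golab learned from P.~Jayanti. Golab's is the only earlier proof of Theorem~\ref{main} that we know. He notes that Lee \cite{lee} had proved correct a variant of Craig's lock with $2N$ cells in place of $N+1$.

The closest later proofs concern related locks and use state invariants. Colvin et al.\ \cite{colvin} verify the CLH lock \cite{craig,mlh} with recycled nodes. That lock has no handshake for spinning locally in the DSM model. Their invariant ties an auxiliary queue and an injective assignment of nodes to the pointers and flags in memory. Su et al.\ \cite{su} treat ticket, circular-buffer and MCS locks in the same style. These proofs have the advantage of being machine-checked. Jayanti and Jayanti \cite{jj} solve the harder abortable problem with a lock that resembles GQME over MQFS, using a twelve-part invariant and a distance function for progress.

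That a process trades its node for its predecessor's is part of Craig's design. The proofs in \cite{golab,colvin,jj} date the trade at the release of the lock, and they track the linked list to show that the acquired node is free. We date it at the swap on the tail pointer, where exclusive ownership is immediate.

Our other tools are familiar. Tassarotti, Jung and Harper \cite{tjh} relate a CLH lock with freshly allocated nodes to a ticket lock, and D'Osualdo et al.\ \cite{tada} use auxiliary ticket numbers to verify CLH. Reasoning by precedence between operations goes back to Lamport \cite{lamport}. Henzinger, Sezgin and Vafeiadis \cite{hsv} reduce linearizability of ordinary queues to ordering properties. From \cite{golab} we keep the linearization points and the treatment of calls that break the object. We use none of the lemmas of these papers.

\section{Road Map}

Section~\ref{model} fixes the model. Section~\ref{generic} expresses MutexQueue in terms of races, proves Theorem~\ref{main}(a), and reduces parts (b) and (c) to one condition on an implementation. Sections~\ref{fi} and~\ref{fs} check that condition for MQFI and MQFS.

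\section{Model of Computation and Definitions}\label{model}

\paragraph{Histories.}
Processes $0,\dots,N-1$ take atomic steps on shared objects. A \emph{history} is a finite or infinite interleaving of their steps. Besides reads and writes we use fetch-and-increment (\texttt{F\&I}), which adds one to a variable, and fetch-and-store (\texttt{F\&S}), which overwrites it. Both return the old value. An uninitialized variable holds an arbitrary value of its type. A history of a lock is \emph{fair} if no process stops outside the NCS; in particular, every CS ends.

\paragraph{Implementations.}
An implementation supplies a procedure for each operation of a type. A \emph{call} consists of an invocation, steps on base objects, and a response. A process makes one call at a time, but may call the procedures in any order. A call \emph{finishes} at the last base step that its procedure requires. Its return value is determined at that step.

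\paragraph{Linearizability.}
A history is \emph{linearizable} \cite{hw} if, after each call lacking a response is either given one or discarded, the calls can be arranged in a sequence with two properties. The sequence conforms to the type, and $A$ comes before $B$ whenever $A$ responds before $B$ is invoked in the history. An implementation is linearizable if all its histories are.

\section{Generic Queue-Based Algorithm}\label{generic}

\subsection{The MutexQueue Type}

A MutexQueue stores a sequence $Q$ of distinct processes and a set $V$ of \emph{visible} members of $Q$. Both are initially empty. Process $p$ has three operations.
\begin{itemize}
\item \enq\ is \emph{legal} if $p\notin Q$. It appends $p$ to $Q$ and returns \OK.
\item \ish\ is legal if $p\in Q$ and $p\notin V$. It adds $p$ to $V$ and returns whether $p$ is the head of $Q$.
\item \deq\ is legal if $p$ is the head of $Q$ and $p\in V$. It removes $p$ from $Q$ and $V$. It returns the new head if there is one and it is visible, and $-1$ otherwise.
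\end{itemize}
An illegal operation \emph{breaks} the object: that operation and all later ones may return any response. Note that the state depends only on the operations applied, not on their responses.

Given a sequence of legal operations, call its enqueues $E_0,E_1,\dots$, and let $p_k$ be the process that applies $E_k$. We call $k$ a \emph{ticket} of $p_k$. The next two operations of $p_k$, if present, must be an \ish\ and then a \deq. Call them $I_k$ and $D_k$.

\begin{lemma}\label{rule}
In a sequence of legal operations, the dequeues occur in the order $D_0,D_1,\dots$, and $E_{k+N}$ occurs only after $D_k$. The responses of \ish\ and \deq\ prescribed by the type are given by the following \emph{race rule}: $I_0$ returns \true, and for $k\ge1$,
\begin{center}\upshape
\begin{tabular}{l|cc}
 & $I_k$ returns & $D_{k-1}$ returns\\ \hline
if $I_k$ comes first & \false & $p_k$\\
if $D_{k-1}$ comes first & \true & $-1$
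\end{tabular}
\end{center}
If only one of the two operations occurs, it counts as first.
\end{lemma}

\begin{proof}
After $e$ enqueues and $d$ dequeues we have $Q=\langle p_d,\dots,p_{e-1}\rangle$, and $e-d\le N$ because the members are distinct. This gives the first sentence. It also shows that $I_0$ finds its caller at the head, and that for $k\ge1$, $I_k$ does so exactly when $D_{k-1}$ has occurred. Finally, $D_{k-1}$ leaves a visible head, necessarily $p_k$, exactly when $I_k$ has occurred.
\end{proof}

\subsection{Generic Mutual Exclusion Algorithm}

Algorithm GQME uses a MutexQueue $M$ and Boolean registers $\var{Wait}[0..N-1]$, initially \true. In the DSM model $\var{Wait}[p]$ is local to $p$. Process $p$ repeats the following code.
\begin{verbatim}
    1  NCS
    2  M.enqueue()
    3  if not M.isHead() then
    4      while Wait[p].read() = true do skip
    5      Wait[p].write(true)
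    6  CS
    7  nextHead := M.dequeue()
    8  if nextHead != -1 then
    9      Wait[nextHead].write(false)
\end{verbatim}

\subsubsection{Correctness Properties}

\emph{Mutual exclusion} (ME) says that critical sections do not overlap. \emph{First-come first-served} (FCFS) says that they occur in the order of the enqueues at line~2. When enqueues are not atomic, this constrains the pairs that do not overlap. \emph{Lockout freedom} (LF) says that in a fair history every passage reaches the CS. \emph{Bounded exit} (BE) says that lines 7--9 take a bounded number of the process's own steps.

\subsubsection{Proof of Correctness}

Let $M$ be atomic, and consider a history in which every operation on $M$ is legal. Let \emph{passage $k$} be the one containing $E_k$. It \emph{waits} if $I_k$ returns \false. By the race rule, $D_{k-1}$ returns $p_k$ if passage $k$ waits and $-1$ otherwise. So every execution of line~9 is the \emph{signal} $S_k$ of some waiting passage $k$: a write to $\var{Wait}[p_k]$ by $p_{k-1}$, with $I_k$, $D_{k-1}$, $S_k$ occurring in that order.

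\begin{lemma}\label{signal}
In such a history, a read at line~4 in passage $k$ returns \false\ if and only if $S_k$ precedes it. No other write to $\var{Wait}[p_k]$ lies between $I_k$ and that read.
\end{lemma}

\begin{proof}
Use induction on $k$, and let $p=p_k$. Every write to $\var{Wait}[p]$ is $S_j$ or line~5 of passage $j$, for some waiting passage $j$ of $p$, and so it follows $I_j$. Apart from $S_k$, the writes that precede the read therefore have $j<k$. Process $p$ has left the loop in each such passage $j$. By induction, $S_j$ precedes line~5 of passage $j$, which precedes $I_k$. Hence all these writes precede $I_k$, and the last of them, if any, writes \true. So $\var{Wait}[p]$ is \true\ at $I_k$, and only $S_k$ can write it between then and the read.
\end{proof}

\begin{theorem}\label{gqme}
With $M$ atomic, GQME applies only legal operations and satisfies ME, FCFS, LF and BE. Apart from its three operations on $M$, a passage incurs at most four RMRs in either model.
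\end{theorem}

\begin{proof}
As long as all operations have been legal,
\begin{equation}\label{gate}
\text{passage $k\ge1$ reaches line 6 only after $D_{k-1}$.}
\end{equation}
This follows from the race rule if $I_k$ returns \true, and from Lemma~\ref{signal} otherwise. Thus a process at line~7 is the visible head, and its \deq\ is legal. The operations at lines 2 and~3 are legal by program order. So there is no first illegal operation, and \eqref{gate} always holds.

The CS of passage $k-1$ ends before $D_{k-1}$, so \eqref{gate} gives ME and FCFS. BE is clear from the code. For LF, let $k$ be the least ticket whose passage never ends in a fair history. That passage spins forever at line~4, so it waits and $k\ge1$. Passage $k-1$ ends, and hence performs $S_k$. By Lemma~\ref{signal} the next read by $p_k$ ends the loop, a contradiction.

Lines 5 and 9 cost at most one RMR each. Line~4 is free in the DSM model. In the CC model, by Lemma~\ref{signal}, only its first read and its first read after $S_k$ can be remote.
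\end{proof}

This proves Theorem~\ref{main}(a).

\subsection{A Criterion for Implementations}

Consider an implementation in which \enq\ returns \OK\ and every call takes a positive, bounded number of base steps. At any point in a history, the \emph{abstract state} is the result of applying the finished calls to a MutexQueue in finishing order, ignoring their return values. The history is \emph{polite} if every call is legal in the abstract state at its invocation.

A legal operation by another process cannot change whether $p$ is in $Q$ or in $V$, nor displace $p$ from the head. Hence, by induction along the finishing order, each call in a polite history is still legal when it finishes. We may therefore name the finished calls $E_k$, $I_k$, $D_k$ as before. An unfinished \ish\ or \deq\ is named by its caller's latest ticket.

Write $A\to B$ to mean that if $B$ is invoked, then $A$ has finished before that invocation. This relation is transitive. In a polite history,
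\begin{equation}\label{order}
I_k\to D_k,\qquad D_{k-1}\to D_k\ \ (k\ge1),\qquad D_k\to I_{k+N}.
\end{equation}
The first two hold because $D_k$ is legal when invoked. The third holds because $E_{k+N}$ finishes after $D_k$, by Lemma~\ref{rule}, and before $I_{k+N}$ is invoked.

Say that the implementation \emph{obeys the race rule} if, in every polite history, the finished calls return the values given by that rule, where ``first'' refers to finishing order.

\begin{lemma}\label{criterion}
Such an implementation is linearizable if it obeys the race rule. In that case GQME, run with it, satisfies ME, FCFS, LF and BE, and a passage incurs at most four RMRs outside its three calls.
\end{lemma}

\begin{proof}
A polite history is linearized by listing its finished calls in finishing order. In any other history, let $X$ be the first call that is illegal when invoked. List the calls that finish before this invocation, in finishing order; then $X$; then all other calls, in order of invocation. The first group has correct responses, because the history before $X$ is polite. Then $X$ breaks the object, so all remaining responses are allowed.

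To check the order of this list, suppose $A$ responds before $B$ is invoked. If $B$ is $X$ or is in the first group, then $A$ is in the first group and ahead of $B$. If $B$ is in the last group, then it follows every call invoked before it, including $A$.

Now take a polite history of GQME run with the implementation. Replace each finished call by an atomic operation at its finishing step, and erase unfinished calls. By the race rule, the result is a history of GQME with atomic $M$. By Theorem~\ref{gqme}, any operation that a process is about to apply there is legal. So the next invocation keeps the original history polite, and by induction all histories of GQME are polite. The replacement preserves the critical sections, the accesses to $\var{Wait}$, and the order of non-overlapping calls. It preserves fairness because calls are bounded. The conclusions of Theorem~\ref{gqme} thus carry over.
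\end{proof}

\section{Wait-free Implementation Using Fetch-and-Increment}\label{fi}

Implementation MQFI uses a counter $\var{Ctr}$, initially $0$, and arrays $\var{Stat}[0..N-1]$ and $\var{Proc}[0..N-1]$. Initially $\var{Stat}[0]=1$, the rest of $\var{Stat}$ is $0$, and $\var{Proc}$ is uninitialized. The variable $\var{index}$ is private to $p$ and persists between calls.
\begin{verbatim}
    enqueue:  1  index := Ctr.F&I() mod N
              2  return OK

    isHead:   3  Proc[index].write(p)
              4  return (Stat[index].F&I() = 1)

    dequeue:  5  Stat[index].write(0)
              6  if Stat[(index+1) mod N].F&I() = 1
              7      then return Proc[(index+1) mod N].read()
              8      else return -1
\end{verbatim}

\subsection{Proof of Correctness}

\begin{theorem}\label{mqfi}
MQFI obeys the race rule, and hence is linearizable.
\end{theorem}

\begin{proof}
Fix a polite history. Call the pair $(\var{Stat}[i],\var{Proc}[i])$ \emph{cell $i$}. Let \emph{race $k$} consist of the steps of $I_k$ and, if $k\ge1$, those of $D_{k-1}$ at lines 6--7. Let the \emph{reset} $r_k$ be line~5 of $D_k$. Since $E_k$ sets $\var{index}$ to $k\bmod N$, race $k$ and $r_k$ access cell $k\bmod N$. Races and resets account for all accesses to cells.

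\emph{Races and resets alternate.} By \eqref{order}, $r_k$ occurs only after race $k$ is over. Also, every step of race $k+N$ is preceded by $r_k$. Indeed, $D_k\to I_{k+N}$, and $D_k\to D_{k+N-1}$ if $N>1$. If $N=1$, then $D_{k+N-1}$ is $D_k$ itself, which begins with $r_k$. So the accesses to cell $i$ form an initial segment of
\[
\text{race } i,\quad r_i,\quad \text{race } i+N,\quad r_{i+N},\quad\dots
\]
Each race thus has its cell to itself. It starts with $\var{Stat}$ entry $0$, except for race $0$, which starts with $1$.

\emph{One race.} $I_0$ fetches $1$ and returns \true. For $k\ge1$, the first call to increment fetches $0$ and finishes with that step, so it is the first to finish. If this call is $D_{k-1}$, it returns $-1$, and $I_k$ fetches $1$ and returns \true. If it is $I_k$, it returns \false, having already written $p_k$ at line~3. Then $D_{k-1}$ fetches $1$, reads $p_k$, and returns it.
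\end{proof}

\subsubsection{RMR Complexity}

The three procedures take at most one, two and three base steps. By Lemma~\ref{criterion}, GQME with MQFI incurs at most ten RMRs per passage.

\subsubsection{Bounded Memory Implementation}

Only $\var{Ctr}\bmod N$ matters, so the two variants noted in \cite{golab} are linearizable as well. In one, the counter wraps around at a multiple of $N$. In the other, an \enq\ that fetches $N-1$ then atomically subtracts $N$. Erasing the subtractions and adjusting counter values by multiples of $N$ turns a history of either variant into a history of MQFI with the same invocations and responses.

\section{Wait-free Implementation Using Fetch-and-Store}\label{fs}

Implementation MQFS uses a variable $\var{Last}$, initially $N$, and an array $\var{Queue}[0..N]$ of pairs (index, process). Initially the first component of $\var{Queue}[i]$ differs from $i$. The other variables are private to $p$ and persist between calls, and initially $\var{myIdx}=p$.
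\begin{verbatim}
    enqueue:  1  Queue[myIdx].write((myIdx, p))
              2  prevIdx := Last.F&S(myIdx)
              3  return OK

    isHead:   4  (i, q) := Queue[prevIdx].F&S((myIdx, p))
              5  return (i != prevIdx)

    dequeue:  6  (i, q) := Queue[myIdx].F&S((prevIdx, p))
              7  if i != myIdx then ret := q else ret := -1
              8  myIdx := prevIdx
              9  return ret
\end{verbatim}

\subsection{Proof of Correctness}

\begin{theorem}\label{mqfs}
MQFS obeys the race rule, and hence is linearizable.
\end{theorem}

\begin{proof}
Fix a polite history. Say that $p$ \emph{holds} the index it most recently fetched from $\var{Last}$, or the index $p$ if it has fetched none. By line~8, this index is $\var{myIdx}$ whenever $p$ starts an \enq. So line~2 exchanges the index held by $p$ with the one in $\var{Last}$. It follows that each of the $N+1$ indices is always in exactly one place: in $\var{Last}$, or with one process.

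Let $c_k$ be the index in $\var{Last}$ after $k$ exchanges. Then $E_k$ fetches $c_k$ and deposits $c_{k+1}$, so $c_{k+1}\ne c_k$. Let \emph{race $k$} consist of the base steps of $I_k$ and, if $k\ge1$, of $D_{k-1}$. Both are swaps on $\var{Queue}[c_k]$:
\[
I_k \text{ stores } (c_{k+1},p_k),\qquad D_{k-1} \text{ stores } (c_{k-1},p_{k-1}).
\]
For $k\ge1$, both come after $E_{k-1}$ deposits $c_k$. All other accesses to $\var{Queue}$ are executions of line~1, which we call \emph{resets}. The first \enq\ of process $p$ resets $\var{Queue}[p]$. Every other reset is the step $r_k$ by which $p_k$, in its next \enq\ after $D_k$, resets $\var{Queue}[c_k]$.

\emph{Races and resets alternate.} By \eqref{order}, $r_k$ occurs only after race $k$ is over. Once $E_k$ has fetched $c_k$, only $p_k$ can return that index to $\var{Last}$, and it performs $r_k$ first. So every step of a race $l>k$ with $c_l=c_k$ is preceded by $r_k$. In the same way, the first reset by process $p$ precedes every race on $\var{Queue}[p]$. Thus, if $k_1<k_2<\cdots$ are the numbers $k$ with $c_k=c$, the accesses to $\var{Queue}[c]$ form an initial segment of
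\[
\text{a reset (if $c<N$)},\quad \text{race } k_1,\quad r_{k_1},\quad \text{race } k_2,\quad r_{k_2},\quad\dots
\]
Each race has its cell to itself. Since $c_0=N$, race $0$ starts from the initial value of $\var{Queue}[N]$, and every other race starts from a reset.

\emph{One race.} $I_0$ fetches a first component other than $N$ and returns \true. For $k\ge1$, the first swap fetches first component $c_k$. Its call therefore returns \false\ if it is $I_k$, and $-1$ if it is $D_{k-1}$. The second swap fetches the pair stored by the first, whose first component $c_{k\pm1}$ differs from $c_k$. Its call therefore returns \true\ if it is $I_k$, and $p_k$ if it is $D_{k-1}$. Both calls finish at their swaps, so this is the race rule.
\end{proof}

\subsubsection{RMR Complexity}

The three procedures take two, one and one base steps. By Lemma~\ref{criterion}, GQME with MQFS incurs at most eight RMRs per passage. Together with Section~\ref{fi}, this proves parts (b) and (c) of Theorem~\ref{main}.

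\section{Conclusion}

The two locks work for the same reason. Each handover is a race between two calls, and the process that receives the lock resets the cell before it can be used again. The locks differ in how they choose the cell: by rotation in one, and by exchange with the tail pointer in the other. Lemma~\ref{criterion} applies to any bounded-step implementation that obeys the race rule. It does not cover implementations whose \deq\ waits, such as the one that Golab proposes to extract from the MCS lock.

\begin{thebibliography}{99}\small

\bibitem{ak} J.~H. Anderson and Y.-J. Kim. A generic local-spin fetch-and-$\phi$-based mutual exclusion algorithm. \emph{J. Parallel Distrib. Comput.}, 67(5), 2007.

\bibitem{anderson} T.~E. Anderson. The performance of spin lock alternatives for shared-memory multiprocessors. \emph{IEEE Trans. Parallel Distrib. Syst.}, 1(1), 1990.

\bibitem{colvin} R.~J. Colvin, I.~J. Hayes, S.~Heiner, P.~H\"ofner, L.~Meinicke, and R.~C. Su. Practical rely/guarantee verification of an efficient lock for seL4 on multicore architectures. arXiv:2407.20559, 2024.

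\bibitem{craig} T.~S. Craig. Building FIFO and priority-queuing spin locks from atomic swap. Technical Report 93-02-02, University of Washington, 1993.

\bibitem{dijkstra} E.~W. Dijkstra. Solution of a problem in concurrent programming control. \emph{Commun. ACM}, 8(9), 1965.

\bibitem{tada} E.~D'Osualdo, A.~Farzan, P.~Gardner, and J.~Sutherland. TaDA Live: Compositional reasoning for termination of fine-grained concurrent programs. arXiv:1901.05750, 2019.

\bibitem{golab} W.~Golab. Deconstructing queue-based mutual exclusion. Technical Report HPL-2012-100, HP Labs, 2012. arXiv:1310.7397.

\bibitem{hsv} T.~A. Henzinger, A.~Sezgin, and V.~Vafeiadis. Aspect-oriented linearizability proofs. In \emph{Proc. CONCUR}, 2013.

\bibitem{hw} M.~Herlihy and J.~M. Wing. Linearizability: A correctness condition for concurrent objects. \emph{ACM Trans. Program. Lang. Syst.}, 12(3), 1990.

\bibitem{jj} P.~Jayanti and S.~Jayanti. Constant amortized RMR complexity deterministic abortable mutual exclusion algorithm for CC and DSM models. arXiv:1809.04561, 2018.

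\bibitem{lamport} L.~Lamport. The mutual exclusion problem, parts I and II. \emph{J. ACM}, 33(2), 1986.

\bibitem{lee} H.~Lee. Local-spin mutual exclusion algorithms on the DSM model using fetch\&store objects. Master's thesis, University of Toronto, 2003.

\bibitem{mlh} P.~Magnusson, A.~Landin, and E.~Hagersten. Queue locks on cache coherent multiprocessors. In \emph{Proc. IPPS}, 1994.

\bibitem{su} R.~C. Su, P.~H\"ofner, R.~J. Colvin, and S.~Heiner. Rely-guarantee verification of queue locks with proof support in Isabelle/HOL. arXiv:2612.04726, 2026.

\bibitem{tjh} J.~Tassarotti, R.~Jung, and R.~Harper. A higher-order logic for concurrent termination-preserving refinement. arXiv:1701.05888, 2017.

\end{thebibliography}
\end{document}
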